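# Necessary and Sufficient Conditions for Consistency of the Check on the Prior for the Constrained Multinomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** The prior predictive check for prior-data conflict in the multinomial model is known to be consistent when the prior has a bounded, almost everywhere continuous density whose level sets are null. Here the question is settled for every prior on the open simplex. The check is consistent at almost every true value if and only if the prior is uniform or has a density with null level sets. Necessity follows from a theorem showing that, for every prior except the uniform, ties among the prior predictive probabilities are asymptotically negligible. The actual limit of the check is also found for priors that are flat on a constraint region and for priors that impose equality constraints. Ordered probabilities and quantum state estimation provide applications.

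## 1 Introduction

Let $T_n$ be the vector of counts from $n$ independent trials with cell probabilities $\theta_1,\ldots,\theta_{k+1}$. The parameter $\theta=(\theta_1,\ldots,\theta_k)$ ranges over the open simplex $\Theta_k$, and $\theta_{k+1}=1-\theta_1-\cdots-\theta_k$. A prior $\Pi$ on $\Theta_k$ gives the counts a prior predictive distribution $M_n$, with probability function
$$
m_n(t)=\frac{n!}{\prod_{i=1}^{k+1}t_i!}\int_{\Theta_k}\prod_{i=1}^{k+1}\theta_i^{t_i}\,\Pi(d\theta).
$$
Evans and Moshonov (2006) proposed that prior-data conflict be reported when
$$
p_n=M_n\big(\{t:m_n(t)\le m_n(T_n)\}\big) \tag{1}
$$
is small. When $\Pi$ has density $\pi$, the check is called *consistent* at the true value $\theta^{\rm true}$ if
$$
p_n\to\Pi\big(\pi(\theta)\le\pi(\theta^{\rm true})\big). \tag{2}
$$
This property justifies reading a small $p_n$ as a sign that the true value lies in the tails of the prior. See Evans and Zheng (2026) for a recent use.

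Evans and Jang (2011) obtained (2) for continuous prior predictives under regularity conditions, and for the binomial. Nott, Wang, Evans and Englert (2020) gave a related limit for a different check, based on prior-to-posterior divergences. For the multinomial, the most general result known to us is Theorem 1 of Englert, Evans, Jang, Ng, Nott and Seah (2018). It gives (2) at the continuity points of $\pi$ when $\Pi$ is absolutely continuous and

- (A1) $\pi$ is bounded,
- (A2) $\pi$ is continuous outside a set of volume zero,
- (A3) $\Pi(\pi(\theta)=l)=0$ for all $l\ge0$.

When (A3) fails, their Corollary 2 gives only upper and lower bounds. They point out that the uniform prior violates (A3) and still satisfies (2), which leaves open whether (A3) is needed.

These conditions exclude natural priors. The Jeffreys prior is unbounded, a flat prior on a constraint region violates (A3), and a prior that imposes equality constraints has no density. It is shown here that (A1) and (A2) can be dropped. It is also shown that absolute continuity and (A3) are necessary, with the uniform prior as the only exception.

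Dropping (A1) and (A2) is the easier part and uses the martingale argument of Doob (1949). Necessity requires showing that many values of $m_n$ cannot coincide exactly. This is related to the Müntz problem in several variables, studied by Korevaar and Hellerstein (1968) and Berndtsson (1978). In our problem the common value can change with $n$, and the tied counts can have density zero in the lattice, so a direct proof is given. It borrows the stopping rule of Calderón and Zygmund (1952) and the idea of approximating by incomplete polynomials from Lorentz (1977).

Section 2 states the characterization. Section 3 finds the limit of (1) for two kinds of constrained prior for which (2) fails. Proofs are in the Appendix.

## 2 Checking an Arbitrary Prior

Let $\Pi$ be any Borel probability measure on $\Theta_k$. By the Lebesgue decomposition there is a Borel function $\pi:\Theta_k\to[0,\infty]$ such that
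$$
\operatorname{vol}(\pi=\infty)=0,\qquad \Pi(A\cap\{\pi<\infty\})=\int_A\pi(\theta)\,d\theta\quad\text{for all Borel }A.
$$
Fix any such function. It is a density when $\Pi$ has one, and it equals $\infty$ on the singular part of $\Pi$. So (2) is meaningful for every prior. Write
$$
F(l)=\Pi(\pi\le l),\qquad F(l-)=\Pi(\pi<l),\qquad 0\le l\le\infty .
$$
The phrase *almost every* $\theta^{\rm true}$ will mean outside a set that is null for both volume and $\Pi$. The *uniform prior* is the one that is uniform on all of $\Theta_k$.

**Theorem 1.** *Let $\Pi$ be any prior on $\Theta_k$, and write $l=\pi(\theta^{\rm true})$.*

*(i) For almost every $\theta^{\rm true}$, and for every $\theta^{\rm true}$ at which $\pi$ is finite and continuous,*
$$
F(l-)\le\liminf_{n\to\infty} p_n\le\limsup_{n\to\infty} p_n\le F(l)\quad\text{almost surely}.
$$
*At these points, (2) therefore holds almost surely whenever $\Pi(\pi=l)=0$.*

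*(ii) If $\Pi$ is not the uniform prior, then (2) fails, even in probability, for almost every $\theta^{\rm true}$ such that $\Pi(\pi=l)>0$.*

*Consequently, (2) holds for almost every $\theta^{\rm true}$ if and only if $\Pi$ is uniform, or $\Pi$ is absolutely continuous and satisfies (A3). This equivalence holds both for almost sure convergence and for convergence in probability.*

Part (i) contains Theorem 1 and Corollary 2 of Englert et al. (2018). It also covers densities with no point of continuity, and it involves only the level set through the true value.

Part (ii) rests on the following result. Under the uniform prior all the values $m_n(t)$ are equal, so $p_n=1$. For every other prior, no set of tied values retains positive probability in the limit.

**Theorem 2.** *If $\Pi$ is not the uniform prior, then*
$$
\max_c M_n(\{t:m_n(t)=c\})\to0. \tag{3}
$$
*Hence, when $\theta\sim\Pi$ and the data are generated from $\theta$, $p_n$ converges in distribution to the uniform distribution on $[0,1]$. If $\Pi(\pi=l)>0$, then its conditional distribution given $\pi(\theta)=l$ converges to the uniform distribution on $[F(l-),F(l)]$.*

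Thus (1) is asymptotically an exact prior predictive p-value for every nonuniform prior. On a level set of positive probability, it spreads evenly over the whole interval between the bounds in Theorem 1(i).

The true values at which consistency holds can also be characterized. Say that $\Pi$ has *strong derivative* $l$ at $x$ if
$$
r^{-k}\Pi(x+rA)\to l\operatorname{vol}(A)\quad\text{as } r\downarrow0,\text{ for every cube }A\subset\mathbb R^k .
$$
For an absolutely continuous prior this holds, with $l=\pi(x)$, at every Lebesgue point of $\pi$.

**Theorem 3.** *Let $\theta^{\rm true}\in\Theta_k$ and $0\le l<\infty$, and suppose $\Pi(\pi=l)=0$. If $\Pi$ has strong derivative $l$ at $\theta^{\rm true}$, then $p_n\to F(l)$ in probability. The converse holds provided $F(l')\ne F(l)$ for all $l'\neq l$.*

This is an analogue of the converse Fatou theorems of Ramey and Ullrich (1988) for harmonic functions and Sarkar (2020) for the heat equation. The proof uses their rescaling and compactness method.

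**Example 1.** *Dirichlet priors.*

A Dirichlet$(\alpha_1,\ldots,\alpha_{k+1})$ density is unbounded as soon as some $\alpha_i<1$, as with the Jeffreys prior. Unless all $\alpha_i=1$, it is a nonconstant real analytic function, so its level sets have volume zero. By Theorem 1(i), the check is almost surely consistent at every point of $\Theta_k$ for every Dirichlet prior.

## 3 Checking a Constrained Prior

Theorem 1(ii) raises the question of what (1) measures when (2) fails. For a relatively closed set $S\subset\Theta_k$, put
$$
D_S(x)=\min_{y\in S}\mathrm{KL}(x\,\|\,y),\qquad \mathrm{KL}(x\,\|\,y)=\sum_{i=1}^{k+1}x_i\log(x_i/y_i),
$$
with $D_\emptyset=\infty$.

Suppose first that $\pi$ is flat at a level $l\in(0,\infty)$. Let $S_+$ and $S_-$ be the supports in $\Theta_k$ of the positive and negative parts of $\Pi-l\operatorname{vol}$, and write $D_\pm=D_{S_\pm}$. Define
$$
\sigma(x)=\begin{cases}\ \ \,e^{-D_+(x)}&\text{if }D_+(x)<D_-(x),\\ -e^{-D_-(x)}&\text{if }D_-(x)<D_+(x).\end{cases}
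$$

**Theorem 4.** *Suppose $\pi=l$ in a neighborhood of $\theta^{\rm true}$ and $D_+(\theta^{\rm true})\ne D_-(\theta^{\rm true})$. Suppose also that $D_+\ne D_-$ almost everywhere on $\{\pi=l\}$. Then, almost surely,*
$$
p_n\to F(l-)+\Pi\big(\pi(\theta)=l,\ \sigma(\theta)\le\sigma(\theta^{\rm true})\big).
$$
*The almost everywhere condition holds whenever $\Pi$ is not uniform and $S_+\cap S_-=\emptyset$.*

*In particular, let $\Pi$ be flat on an open set $\Theta\subset\Theta_k$ with $\operatorname{vol}(\Theta_k\setminus\Theta)>0$. Then for every $\theta^{\rm true}\in\Theta$, almost surely,*
$$
p_n\to\Pi\big(D_-(\theta)\le D_-(\theta^{\rm true})\big). \tag{4}
$$

For a flat prior on $\Theta$, the right side of (2) equals 1. By (4), the check instead ranks the true value by its Kullback-Leibler depth inside $\Theta$. No regularity of the boundary of $\Theta$ is needed.

Equality constraints lead to a different outcome. Let $\Sigma_\theta=\operatorname{diag}(\theta)-\theta\theta^t$ be the $k\times k$ covariance matrix of one trial.

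**Theorem 5.** *Let $\Theta\subset\Theta_k$ be an embedded $C^1$ submanifold of dimension $d$, where $1\le d<k$. Suppose $\Pi$ has a continuous density $f$ with respect to surface measure on $\Theta$. Let the columns of $J_\theta$ be an orthonormal basis of the tangent space at $\theta$, and put*
$$
w(\theta)=f(\theta)\big[\det\Sigma_\theta\,\det(J_\theta^t\Sigma_\theta^{-1}J_\theta)\big]^{-1/2}.
$$
*Let $\Psi$ be the distribution function of $w(\theta)e^{-W/2}$, where $\theta\sim\Pi$ and $W\sim\chi^2_{k-d}$ are independent. Then, for every $\theta^{\rm true}\in\Theta$,*
$$
p_n\to\Psi\big(w(\theta^{\rm true})e^{-W/2}\big)\quad\text{in distribution}.
$$
*The limit is nondegenerate whenever $f(\theta^{\rm true})>0$.*

The models in the next two examples are among those discussed by Englert et al. (2018).

**Example 2.** *Ordered probabilities.*

Let $\Pi$ be flat on $\Theta=\{\theta_1>\cdots>\theta_{k+1}\}$. Then $S_-$ is the union of the sets $\{y_i\le y_{i+1}\}$. For $\theta\in\Theta$, the closest point of the $i$-th set is obtained by averaging $\theta_i$ and $\theta_{i+1}$. So (4) holds with
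$$
D_-(\theta)=\min_{1\le i\le k}\left\{\theta_i\log\frac{2\theta_i}{\theta_i+\theta_{i+1}}+\theta_{i+1}\log\frac{2\theta_{i+1}}{\theta_i+\theta_{i+1}}\right\}.
$$
For $k=1$ the limit is $2\theta_1^{\rm true}-1$. When two adjacent true probabilities are close enough, conflict is eventually reported, although the prior density is maximal at the true value.

**Example 3.** *Quantum state estimation.*

The Hilbert-Schmidt prior for a qubit is uniform on the Bloch ball $\{s\in\mathbb R^3:s_1^2+s_2^2+s_3^2<1\}$. The tetrahedron measurement maps this ball affinely onto $\{\theta\in\Theta_3:\sum_{i=1}^4\theta_i^2<1/3\}$. The induced prior is flat, so (4) applies with $S_-=\{y\in\Theta_3:\sum_{i=1}^4y_i^2\ge1/3\}$.

The Pauli measurement has the six probabilities $(1\pm s_j)/6$, so $k=5$ and $d=3$. Here $\det\Sigma_\theta=6^{-6}\prod_j(1-s_j^2)$. The Fisher information for $s$ is diagonal, with entries $1/[3(1-s_j^2)]$. Hence $w$ is constant, and by Theorem 5, $p_n$ is asymptotically uniform on $[0,1]$ at every state in the open ball. Its limit carries no information about the state. The three pair totals are ancillary in this model, so this supports the advice of Evans and Moshonov (2006) to condition the check on ancillaries.

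## 4 Conclusions

The priors for which the check (1) is consistent have been completely characterized. Boundedness and continuity play no role. A singular component, or a level set of positive prior probability, destroys consistency unless the prior is uniform. Even so, the check is asymptotically calibrated for every nonuniform prior.

Explicit limits have been found for flat and for lower-dimensional constrained priors. For general singular priors, and for level sets not covered by Theorem 4, Theorem 2 gives the limit distribution averaged over the level set. No limit at individual true values is claimed in those cases.

## Appendix

Let $\mathcal T_n$ be the set of possible counts. Volumes, cubes and the maximum norm $\|\cdot\|$ refer to the first $k$ coordinates. For a count, or more generally for $z\in\mathbb C^k$, put $z_{k+1}=n-z_1-\cdots-z_k$. Powers involve all the coordinates, so that $\theta^z=\prod_{i=1}^{k+1}\theta_i^{z_i}$, and $\theta/y$ is the coordinatewise ratio. The total variation of a signed measure $\nu$ is $\|\nu\|$. Let $Q$ be the joint law of $\theta\sim\Pi$ and the infinite data sequence.

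Let $b_t(\theta)=(n+k)!\,\theta^t/\prod_i t_i!$ be the Dirichlet$(t_1+1,\ldots,t_{k+1}+1)$ density, and put
$$
h_n(t)=\int b_t\,d\Pi=\frac{(n+k)!}{n!}\,m_n(t),\qquad F_n(c)=M_n(h_n\le c).
$$
Then $p_n=F_n(h_n(T_n))$. We use repeatedly that
$$
b_t(\theta)=b_t(t/n)\,e^{-n\mathrm{KL}(t/n\,\|\,\theta)},\qquad 1\le b_t(t/n)\le(n+k)^k. \tag{5}
$$
The lower bound holds because $t/n$ maximizes a density on a set of volume at most 1. The upper bound holds because a multinomial probability is at most 1. We also use Pinsker's inequality and the chi-squared bound,
$$
\tfrac12\|x-y\|^2\le\mathrm{KL}(x\,\|\,y)\le\sum_{i=1}^{k+1}(x_i-y_i)^2/y_i. \tag{6}
$$

Five lemmas precede the proofs of the theorems.

**Lemma 6.** *(i) $h_n(T_n)\to\pi(\theta^{\rm true})$ almost surely, for almost every $\theta^{\rm true}$ and for every $\theta^{\rm true}$ at which $\pi$ is finite and continuous.*

*(ii) If $c_n\to c\in[0,\infty]$, then $F(c-)\le\liminf F_n(c_n)\le\limsup F_n(c_n)\le F(c)$.*

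**Proof:** (i) Let $\Lambda=(\Pi+k!\operatorname{vol})/2$. The densities of $\Pi$ and of volume with respect to $\Lambda$ are $f_1=2\pi/(\pi+k!)$ and $f_0=2/(\pi+k!)$, read as 2 and 0 where $\pi=\infty$. Since $\int b_t\,d\theta=1$,
$$
h_n(T_n)=\frac{\int b_{T_n}f_1\,d\Lambda}{\int b_{T_n}f_0\,d\Lambda}.
$$
This is the ratio of the posterior means of $f_1$ and $f_0$ under the prior $\Lambda$. Both functions are bounded, and $\theta=\lim T_n/n$ almost surely. By Lévy's upward theorem, the posterior means converge almost surely to $f_1(\theta)$ and $f_0(\theta)$. These limits are not both zero, and their ratio is $\pi(\theta)$. Fubini's theorem gives the claim for $\Lambda$-almost every true value.

Now let $\pi$ be continuous at $\theta^{\rm true}$, with finite value $l$. Choose a neighborhood $U$ on which $|\pi-l|\le\epsilon$. The singular part of $\Pi$ gives $U$ no mass, so
$$
|h_n(T_n)-l|\le\epsilon+(1+l)\sup_{\theta\notin U}b_{T_n}(\theta).
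$$
By (5) and (6), the supremum tends to 0 whenever $T_n/n\to\theta^{\rm true}$.

(ii) By (i), $h_n(T_n)\to\pi(\theta)$ almost surely under $Q$. So the indicator of $\{h_n(T_n)\le c_n\}$ tends to 1 on $\{\pi(\theta)<c\}$ and to 0 on $\{\pi(\theta)>c\}$. Apply Fatou's lemma. ∎

For a nonempty, relatively closed $S\subset\Theta_k$, put
$$
H_S(x)=\max_{y\in S}\sum_{i=1}^{k+1}x_i\log y_i,\qquad\text{so that}\qquad D_S(x)=\sum_{i=1}^{k+1}x_i\log x_i-H_S(x).
$$
For $x\in\Theta_k$ the maximum is attained, because the sum tends to $-\infty$ as $y$ approaches the boundary of $\Theta_k$.

**Lemma 7.** *(i) $D_S$ is continuous on $\Theta_k$ and vanishes exactly on $S$.*

*(ii) For $x$ outside a set of volume zero, the maximizer $y$ is unique, and $H_S(x')-\sum_i x_i'\log y_i=o(\|x'-x\|)$ as $x'\to x$.*

*(iii) $\operatorname{vol}(D_S=\beta)=0$ for every $\beta>0$.*

**Proof:** The function $H_S$ is finite and convex, so it is continuous, and it is differentiable outside a set of volume zero. This gives (i).

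If $y$ is a maximizer at $x$, then $x'\mapsto\sum_i x'_i\log y_i$ is an affine minorant of $H_S$ that touches it at $x$. At a point of differentiability this minorant is the tangent. So $\partial_iH_S(x)=\log(y_i/y_{k+1})$, which determines $y$ and proves (ii).

At such a point $\partial_iD_S(x)=\log(x_i/x_{k+1})-\log(y_i/y_{k+1})$. Thus $\nabla D_S(x)=0$ forces $x=y$ and $D_S(x)=0$. But the gradient vanishes at every density point of a level set at which it exists. This proves (iii). ∎

A *block* of side $L$ is an integer translate $B$ of $\{1,\ldots,L\}^k$. Its convex hull is denoted $\bar B$.

**Lemma 8.** *For $0<\delta\le1$ put $R=R(\delta)=\exp\{k(3k+2)/\delta\}$. Let $B$ be a block of side $L$, and let $Z\subset B$ have at least $\delta L^k$ points. Suppose $g$ is real on $\bar B$, and is holomorphic with $|g|\le A$ on the set of $z\in\mathbb C^k$ within distance $RL$ of $\bar B$. Then*
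$$
\max_{\bar B}|g|\le e^{2kL}\max_Z|g|+Ae^{-2L}.
$$

**Proof:** Put $q=\lceil\delta L/k\rceil$. On a segment of $\bar B$ parallel to an axis, interpolate $g$ at $q$ distinct integer nodes. The absolute values of the Lagrange basis polynomials sum to at most
$$
\sum_{i=1}^q\frac{L^{q-1}}{(i-1)!\,(q-i)!}=\frac{(2L)^{q-1}}{(q-1)!}\le e^{2L}.
$$
The remainder is at most $L^q\max|g^{(q)}|/q!$, which is at most $AR^{-q}$ by Cauchy's estimate. So on the segment,
$$
|g|\le e^{2L}\max_{\rm nodes}|g|+AR^{-q}. \tag{7}
$$

Put $Z^{(0)}=Z$. Let $Z^{(j)}$ consist of the tuples $(t_{j+1},\ldots,t_k)$ such that $(t_j,\ldots,t_k)\in Z^{(j-1)}$ for at least $q$ values of $t_j$. Then
$$
\#Z^{(j-1)}\le L\,\#Z^{(j)}+(q-1)L^{k-j}.
$$
So the proportion $\#Z^{(j)}/L^{k-j}$ falls by less than $\delta/k$ at each step, and $Z^{(k)}$ contains the empty tuple.

Let $A_j$ be the maximum of $|g|$ over the points of $\bar B$ whose last $k-j$ coordinates form a member of $Z^{(j)}$. By (7), $A_j\le e^{2L}A_{j-1}+AR^{-q}$. Hence
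$$
\max_{\bar B}|g|=A_k\le e^{2kL}(A_0+kAR^{-q}).
$$
Finally, $R^{-q}\le e^{-(3k+2)L}$ and $k\le e^{kL}$. ∎

The next lemma says that, for most counts, cancellation between the positive and negative parts of a signed measure does not affect the exponential rate in Laplace's method.

**Lemma 9.** *Let $\nu\neq0$ be a finite signed measure on $\Theta_k$ with support $S$, and let $\epsilon>0$. Then all but $o(n^k)$ of the points $t\in\mathcal T_n$ satisfy $t/n\in\Theta_k$ and*
$$
\left|\,\frac1n\log\Big|\int b_t\,d\nu\Big|+D_S(t/n)\right|\le\epsilon .
$$

**Proof:** Only $O(n^{k-1})$ counts have $t/n\notin\Theta_k$. For the others, (5) gives $|\int b_t\,d\nu|\le(n+k)^k\|\nu\|e^{-nD_S(t/n)}$, which is the required upper bound. Again by (5), a count that violates the lower bound belongs to
$$
E_n=\Big\{t:\ t/n\in\Theta_k,\ \Big|\int\theta^t\,\nu(d\theta)\Big|\le e^{n[H_S(t/n)-\epsilon]}\Big\}.
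$$
Suppose that $\#E_n$ is not $o(n^k)$. Along a subsequence, the measures placing mass $n^{-k}$ at each $t/n$, $t\in E_n$, then converge weakly to a nonzero measure. This measure is bounded above by volume, so it has a density $\rho\le1$. From now on, $n$ is large and belongs to this subsequence.

*Step 1: smallness on a whole cube.* Choose a Lebesgue point $x\in\Theta_k$ of $\rho$, with $\rho(x)>0$, at which Lemma 7(ii) holds. Let $y\in S$ be the corresponding maximizer. Put $\delta=\rho(x)/2$ and $R=R(\delta)$. Fix $r\in(0,1)$ so small that

- $(2k+2)r\le\epsilon$,
- the mean of $\rho$ over the cube of side $r$ centered at $x$ exceeds $\delta$,
- $\|x'-x\|\le(R+1)r$ implies $x'\in\Theta_k$ and $H_S(x')-\sum_i x_i'\log y_i\le r/2$.

Let $B$ be a block of side $L=\lfloor rn\rfloor$ whose center is within distance 1 of $nx$. By the second condition, $\#(E_n\cap B)\ge\delta L^k$. Put
$$
g(z)=\int(\theta/y)^z\,\nu(d\theta).
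$$
Apply the third condition with $x'=\operatorname{Re}z/n$. It shows that $g$ is holomorphic and bounded by $\|\nu\|e^{rn/2}$ within distance $RL$ of $\bar B$. It also shows that $|g|\le e^{rn/2-\epsilon n}$ on $E_n\cap B$. By Lemma 8,
$$
\max_{\bar B}|g|\le e^{2kL+rn/2-\epsilon n}+\|\nu\|e^{rn/2-2L}\le e^{-rn}. \tag{8}
$$

*Step 2: passing to lower degrees.* Put $v(\theta)=(\theta/y)^x$. Then $0<v\le1$ on $S$ and $v(y)=1$. Fix $s\in\mathbb N_0^{k+1}$, write $|s|$ for the sum of its coordinates, and put $N=n-|s|$. Expanding $(\theta_1+\cdots+\theta_{k+1})^j=1$ gives
$$
\int v^{N-j}(\theta/y)^s\,d\nu=\sum_{u\in\mathbb N_0^{k+1},\,|u|=j}\frac{j!}{\prod_i u_i!}\,y^u\;g\big((N-j)x+s+u\big).
$$
The weights on the right are nonnegative and sum to 1. Each argument of $g$ has $k+1$ coordinates that sum to $n$, and it lies within distance $|s|+j$ of $nx$. So it belongs to $\bar B$ when $j\le rN/4$, and (8) yields
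$$
\Big|\int v^{N-j}(\theta/y)^s\,d\nu\Big|\le e^{-rn},\qquad 0\le j\le rN/4. \tag{9}
$$

*Step 3: the contradiction.* Choose $0<\eta\le r/4$ with $\eta\log(2e/\eta)<r$. This choice does not depend on $s$. Let $\varphi(v)=\max(v-1+\eta,0)$. Its Bernstein polynomials
$$
\varphi_N(v)=\sum_{j\le\eta N}\varphi(1-j/N)\binom Nj v^{N-j}(1-v)^j
$$
converge to $\varphi$ uniformly on $[0,1]$. The polynomial $\varphi_N$ involves only the powers $v^{N-j}$ with $j\le\eta N$. The absolute values of its coefficients sum to at most
$$
\sum_{j\le\eta N}\binom Nj2^j\le(2e/\eta)^{\eta N}.
$$
By (9), $\int\varphi_N(v)\,\theta^s\,d\nu\to0$, and so $\int\varphi(v)\,\theta^s\,d\nu=0$.

This holds for every $s$, so the measure $\varphi(v)\,d\nu$ is zero by the Weierstrass theorem. But $\varphi(v)>0$ in a neighborhood of $y$, and $y$ is in the support of $\nu$. This is a contradiction. ∎

For the last lemma, let $\phi_x$ be the $N_k(0,\Sigma_x)$ density.

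**Lemma 10.** *Let $\theta^{\rm true}=x\in\Theta_k$ and $1\le d\le k$, and put $\mu_n(A)=n^{d/2}\Pi(x+A/\sqrt n)$. Suppose that*
$$
\Pi(\|\theta-x\|\le r)\le Cr^d\quad\text{for all }r>0, \tag{10}
$$
*and that $\mu_n\to\mu$ vaguely along some sequence of values of $n$. Then along that sequence,*
$$
n^{(d-k)/2}h_n(T_n)\to(\phi_x*\mu)(Y)\quad\text{in distribution, where }Y\sim N_k(0,\Sigma_x).
$$

**Proof:** Put $z=\sqrt n(t/n-x)$. Recall that $\det\Sigma_x=\prod_{i=1}^{k+1}x_i$ and that $\Sigma_x^{-1}$ is the Fisher information. In (5), apply Stirling's formula to $b_t(t/n)$ and expand the divergence to second order. This gives
$$
n^{-k/2}b_t(x+u/\sqrt n)=\phi_x(z-u)+o(1), \tag{11}
$$
uniformly for bounded $z$ and $u$. For bounded $z$ and all $u$, (6) shows that the left side is at most a constant times $e^{-\|z-u\|^2/2}$. Now
$$
n^{(d-k)/2}h_n(t)=\int n^{-k/2}b_t(x+u/\sqrt n)\,\mu_n(du).
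$$
By (10), $\mu_n(\|u\|\le r)\le Cr^d$ for all $n$ and $r$, so the tails of these integrals are uniformly small. They therefore converge to $(\phi_x*\mu)(z_0)$ along any sequence of counts for which $z\to z_0$. The central limit theorem and Skorokhod's representation complete the proof. ∎

**Proof of Theorem 1(i):** Since $p_n=F_n(h_n(T_n))$, this follows by combining the two parts of Lemma 6. ∎

**Proof of Theorem 2:** Suppose that (3) fails. Under $Q$ we have $T_n/n\to\theta\in\Theta_k$. So there are a compact $K\subset\Theta_k$, a number $a>0$ and values $c_n$ such that, along a subsequence,
$$
Z_n=\{t\in\mathcal T_n:\ t/n\in K,\ h_n(t)=c_n\}\quad\text{satisfies}\quad M_n(Z_n)\ge a.
$$
Take $n$ large in this subsequence. Since $\#\mathcal T_n=\binom{n+k}k$, we have $a\le c_n\le(n+k)^k$.

Put $\delta=2^{-k-2}a$ and $R=R(\delta)$. By (6) there is $r>0$ such that, for all $y\in K$ and $0<r'\le r$,
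$$
\|x'-y\|\le(R+1)r'\quad\text{implies}\quad x'\in\Theta_k\ \text{ and }\ \mathrm{KL}(x'\,\|\,y)\le r'. \tag{12}
$$
Consider the nested dyadic partitions of $\mathbb Z^k$ into blocks whose side $L$ is a power of 2 with $n^{1/4}\le L\le rn$. By (12), any such block that meets $Z_n$ lies in $\mathcal T_n$. Call a block *heavy* if it contains at least $\delta L^k$ points of $Z_n$.

*Step 1: $h_n$ is nearly constant on a heavy block $B$.* Take $t^0\in Z_n\cap B$, and put
$$
y=t^0/n,\qquad \nu_n=\Pi-c_n\operatorname{vol},\qquad g(z)=\int(\theta/y)^z\,\nu_n(d\theta).
$$
Then $h_n(t)-c_n=b_t(y)g(t)$, so $g$ vanishes on $Z_n$. Let $z$ be within distance $RL$ of $\bar B$, and put $x'=\operatorname{Re}z/n$. By (12) with $r'=L/n$,
$$
|(\theta/y)^z|\le e^{n\mathrm{KL}(x'\,\|\,y)}\le e^L\quad\text{for all }\theta\in\Theta_k .
$$
Lemma 8 now gives $|g|\le\|\nu_n\|e^{-L}$ on $B$. Since $\|\nu_n\|\le1+c_n$,
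$$
\max_{t\in B}|h_n(t)-c_n|\le2(n+k)^{2k}\exp(-n^{1/4})\to0. \tag{13}
$$
In particular, $h_n\ge c_n/2$ on $B$.

*Step 2: $h_n\ge c_n/2$ on any block $B$ of the smallest size that meets $Z_n$.* Here $L<2n^{1/4}$. Let $t^0\in Z_n\cap B$ and $t\in B$. The ratio $b_t(\theta)/b_{t^0}(\theta)$ is a product of $O(n^{1/4})$ factors $(n\theta_i/j)^{\pm1}$, with $j$ between $t_i$ and $t_i^0$.

If $\|\theta-t^0/n\|\le n^{-1/3}$, each factor is $1+O(n^{-1/3})$, uniformly for $t^0/n\in K$. So the ratio is at least $3/4$. For all other $\theta$, (5) and (6) give $b_{t^0}(\theta)\le a/3$. Therefore
$$
h_n(t)\ge\tfrac34(c_n-a/3)\ge c_n/2.
$$

*Step 3: some block of the largest size is heavy.* Suppose not. To each $t\in Z_n$ assign the largest heavy block containing it, or the smallest block containing it if none is heavy. Distinct assigned blocks are disjoint.

Each assigned block $B$ either is not heavy or has a parent that is not heavy. So the proportion of its points that lie in $Z_n$ is less than $2^k\delta$. By Steps 1 and 2, $h_n\ge c_n/2$ on $B$. Hence
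$$
M_n(Z_n\cap B)\le2^{k+1}\delta\,M_n(B).
$$
Summing over the assigned blocks gives $a\le2^{k+1}\delta=a/2$, which is impossible.

*Step 4: the contradiction.* There is thus a heavy block $B_n$ of side greater than $rn/2$. Since
$$
1\ge M_n(Z_n\cap B_n)\ge c_n\,\delta\,(rn/2)^k/(n+k)^k,
$$
the $c_n$ are bounded. Pass to a further subsequence along which $c_n\to l$, the cubes $\bar B_n/n$ converge to a cube $C\subset\Theta_k$, and
$$
\beta_n=-n^{-1}\log|c_n-l|\to\beta\in[0,\infty].
$$
For a continuous $\psi$ supported in the interior of $C$, (13) gives
$$
\int\psi\,d\Pi=\lim_n\sum_t\psi(t/n)\,m_n(t)=l\int\psi\,d\theta .
$$
So the support $S$ of $\nu=\Pi-l\operatorname{vol}$ misses the interior of $C$. Also $\nu\ne0$, because $\Pi$ is not uniform.

Choose a closed cube $C'$ in the interior of $C$, so close to $C$ that $\#(Z_n\cap nC')\ge a'n^k$ for some $a'>0$ and all large $n$. On $Z_n$ we have $\int b_t\,d\nu=c_n-l$. By Lemma 9, for each $\epsilon>0$, all but $o(n^k)$ points of $Z_n\cap nC'$ satisfy $|D_S(t/n)-\beta_n|\le\epsilon$.

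Since $D_S$ is continuous and positive on $C'$, it follows that $0<\beta<\infty$. It also follows that the compact set $\{x\in C':|D_S(x)-\beta|\le2\epsilon\}$ has volume at least $a'$. Letting $\epsilon\downarrow0$ contradicts Lemma 7(iii). This proves (3).

*Step 5: the limit distributions.* Let $a_n$ denote the left side of (3). The probability integral transform gives $u-a_n\le Q(p_n\le u)\le u$ for $u\in[0,1]$. So $p_n$ is asymptotically uniform under $Q$.

Now let $F(l-)<u<F(l)$. By Theorem 1(i), almost surely under $Q$, we eventually have $p_n\le u$ if $\pi(\theta)<l$, and $p_n>u$ if $\pi(\theta)>l$. Therefore
$$
Q\big(p_n\le u,\ \pi(\theta)=l\big)\to u-F(l-), \tag{14}
$$
which is the last assertion. ∎

**Proof of Theorem 1(ii):** Fix $l$ with $\Pi(\pi=l)>0$. There are at most countably many such $l$, and all are positive. Let $E$ be the Borel set of true values in $\{\pi=l\}$ at which $p_n\to F(l)$ in probability. For $F(l-)<u<F(l)$, Fatou's lemma and (14) give
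$$
\Pi(E)\le\lim_n Q\big(p_n>u,\ \pi(\theta)=l\big)=F(l)-u .
$$
Hence $\Pi(E)=0$. If $l<\infty$, then $\operatorname{vol}(E)=\Pi(E)/l=0$. If $l=\infty$, then $\operatorname{vol}(E)=0$ by the definition of $\pi$. This proves (ii).

For the final assertion, note that $\Pi(\pi=\infty)=0$ means exactly that $\Pi$ is absolutely continuous. For the uniform prior, both sides of (2) equal 1 at almost every true value. ∎

**Proof of Theorem 3:** Put $x=\theta^{\rm true}$, and define $\mu_n$ as in Lemma 10 with $d=k$. Successive values of $n^{-1/2}$ have ratio tending to 1. So $\Pi$ has strong derivative $l$ at $x$ if and only if $\mu_n\to l\operatorname{vol}$ vaguely. In that case (10) holds, and Lemma 10 gives $h_n(T_n)\to l$ in probability. Lemma 6(ii) then gives $p_n\to F(l)$ in probability.

Conversely, suppose $p_n\to F(l)$ in probability and $F(l')\neq F(l)$ for all $l'\ne l$. By Lemma 6(ii), $\liminf F_n(l')>F(l)$ for $l'>l$, and $\limsup F_n(l')<F(l)$ for $0\le l'<l$. Since $F_n$ is monotone, $h_n(T_n)\to l$ in probability.

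The probability that $\|T_n/n-x\|\le n^{-1/2}$ has a positive limit. So for every large $n$, some count $t$ in this range has $h_n(t)\le l+1$. By (11), there is a constant $c>0$ such that
$$
l+1\ge h_n(t)\ge c\,n^{k/2}\,\Pi(\|\theta-x\|\le n^{-1/2}).
$$
This implies (10), and hence that the $\mu_n$ are vaguely relatively compact.

Let $\mu$ be a limit point. It inherits the polynomial growth bound, so $\phi_x*\mu$ is continuous. By Lemma 10, $\phi_x*\mu=l$ almost everywhere, and therefore everywhere. This says that the measures $\phi_x\,d\mu$ and $l\phi_x\,du$ have the same Laplace transform. So $\mu=l\operatorname{vol}$, and the whole sequence $\mu_n$ converges to this limit. ∎

**Proof of Theorem 4:** Let $\nu_\pm$ be the positive and negative parts of $\Pi-l\operatorname{vol}$. If $t/n\to x\in\Theta_k$, then
$$
\Big(\int b_t\,d\nu_\pm\Big)^{1/n}\to e^{-D_\pm(x)}.
$$
This is trivial for a zero measure. Otherwise the upper bound follows from (5) and the continuity of $D_\pm$. The lower bound follows from (5) on integrating over a small neighborhood of a closest point of $S_\pm$, which has positive measure.

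Since $h_n(t)-l=\int b_t\,d\nu_+-\int b_t\,d\nu_-$, we obtain
$$
\operatorname{sgn}(h_n(t)-l)\,|h_n(t)-l|^{1/n}\to\sigma(x)\quad\text{whenever }D_+(x)\ne D_-(x). \tag{15}
$$
The left side is a strictly increasing function of $h_n(t)$.

Fix data with $T_n/n\to\theta^{\rm true}$. Then $h_n(T_n)\to l$, as in Lemma 6(i). Let $\theta$ and the counts $T_n'$ be generated from $Q$. Then $p_n$ is the expectation of the indicator $I_n$ of $\{h_n(T_n')\le h_n(T_n)\}$.

By Lemma 6(i), $I_n\to1$ almost surely on $\{\pi(\theta)<l\}$, and $I_n\to0$ almost surely on $\{\pi(\theta)>l\}$. On $\{\pi(\theta)=l\}$, (15) shows that $I_n$ converges almost surely to the indicator of $\{\sigma(\theta)\le\sigma(\theta^{\rm true})\}$, except possibly when $\sigma(\theta)=\sigma(\theta^{\rm true})$. Such points lie in a level set of $D_{S_+\cup S_-}$ at a positive level, which has volume zero by Lemma 7(iii). Dominated convergence gives the stated limit.

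Suppose $\Pi$ is not uniform and $S_+\cap S_-=\emptyset$. Then any $x$ with $D_+(x)=D_-(x)$ has two closest points in $S_+\cup S_-$. By Lemma 7(ii), such $x$ form a set of volume zero.

Finally, for a flat prior on $\Theta$ we have $S_+=\emptyset$, $F(l-)=0$ and $\sigma=-e^{-D_-}$. This gives (4). ∎

**Proof of Theorem 5:** Near any $x\in\Theta$, the manifold is a $C^1$ graph over its tangent space. So (10) holds, and $\mu_n$ converges vaguely to the measure $\mu$ equal to $f(x)$ times Lebesgue measure on that space. Completing the square gives
$$
(\phi_x*\mu)(Y)=f(x)\int_{\mathbb R^d}\phi_x(Y-J_xv)\,dv=\kappa\,w(x)\,e^{-W/2}.
$$
Here $\kappa>0$ depends only on $k-d$, and
$$
W=\min_v\,(Y-J_xv)^t\Sigma_x^{-1}(Y-J_xv)\sim\chi^2_{k-d}.
$$

Put $V_n=\kappa^{-1}n^{(d-k)/2}h_n(T_n)$. By Lemma 10, $V_n$ converges in distribution to $w(x)e^{-W/2}$ when the true value is $x$. Integrating over $x\sim\Pi$ shows that the distribution function $\Psi_n$ of $V_n$ under $Q$ converges weakly to $\Psi$. Since $w>0$ almost surely under $\Pi$, the function $\Psi$ is continuous, and so the convergence is uniform. As $p_n=\Psi_n(V_n)$, the stated limit follows.

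The limit is nondegenerate when $w(\theta^{\rm true})>0$, because $\Psi(c)>0$ for $c>0$ and $\Psi(c)\to0$ as $c\downarrow0$. ∎
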